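# Critical Points and the Cost of Maximizing Random Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many queries are needed to approximately maximize a random neural network over the input sphere $\mathbb S^d$. For a class of activations containing the usual smooth ones and ReLU, we compute the best value that any adaptive algorithm can reach from $N$ values, derivatives or other linear measurements of the infinite-width field. The formula has the exact leading constant and is uniform in $N$, in $d$ and in the depth $L$. For smooth activations in fixed dimension, reaching a fraction $\theta$ of the expected maximum costs the expected number of critical points raised to the power $\theta^2$, up to logarithmic factors. In high dimension it costs $d^k$ queries, where $k$ is bounded, polynomial or exponential in $L$ according to whether $\kappa'(1)<1$, $\kappa'(1)=1$ or $\kappa'(1)>1$, $\kappa$ being the covariance of one layer. ReLU networks without biases behave as if they had $L^d$ critical points. The results extend to networks of finite width.

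**Keywords:** Isotropic Gaussian random fields, Critical points, Deep neural networks, Query complexity, Bayesian optimization.

**MSC codes:** 60G60, 60G15, 68Q17, 68T07.

## 1 Introduction

A wide neural network with random weights is close to a Gaussian random field, and the geometry of this field has been proposed as a measure of the complexity of the architecture. Di Lillo, Marinucci, Salvi and Vigogna [9] found three regimes for the angular power spectrum, called low-disorder, sparse and high-disorder, according to the position of $\kappa'(1)$ relative to $1$. The same regimes govern level sets [10] and the fluctuations of local functionals [8]. Di Lillo [7] showed that, for smooth activations, the expected number of critical points at depth $L$ is respectively bounded, of order $L^{d/2}$, and of order $\kappa'(1)^{Ld/2}$. For ReLU the Kac–Rice formula does not apply, and the simulations in [7] suggest that the count is infinite.

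Critical points are counted because a landscape with many of them is expected to be hard to search. This does not follow from the count. An adaptive method can use derivatives and long-range correlations, and some spin glasses with exponentially many critical points in expectation can be maximized efficiently [17]. We therefore ask whether the trichotomy of [7] describes the actual cost of finding an input with a large output, and what replaces it for ReLU.

We answer both questions for all query algorithms, with no assumption on their stability or running time. The cost is governed by the single parameter
$$P_L=\frac{\kappa'(1)^L}{1-\kappa_L(0)},$$
where $\kappa_L$ is the covariance at depth $L$. For smooth activations the expected number of critical points is $P_L^{d/2}e^{O(d)}$, but $P_L$ is finite for ReLU too. Theorem 3.3 gives the optimal value for every budget, dimension and depth. To leading order, it is attained by evaluating the network at points fixed in advance in one small region. Theorem 3.4 converts this into a number of queries (see Table 1), and Theorem 3.5 treats finite width.

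**Table 1.** Informal trichotomy for the number $N_\theta$ of queries needed to reach a fraction $\theta$ of the expected maximum. Powers of $\log P_L$ are omitted.

| Regime | $P_L$ | $N_\theta$ for fixed $d$ | $\log N_\theta/\log d$ as $d\to\infty$ |
|---|---|---|---|
| Low-disorder: $\kappa'(1)<1$ | bounded | bounded | bounded |
| Sparse: $\kappa'(1)=1$, smooth | $L$ | $L^{\theta^2d/2}$ | $L^{\theta^2}$ |
| Sparse: ReLU without biases | $L^2$ | $L^{\theta^2d}$ | $L^{2\theta^2}$ |
| High-disorder: $\kappa'(1)>1$ | $\kappa'(1)^L$ | $\kappa'(1)^{\theta^2Ld/2}$ | $\kappa'(1)^{\theta^2L}$ |

The closest earlier result is due to Wüthrich, Schölkopf and Krause [21], building on [11]. They show that $N$ evaluations of a centered Gaussian vector with $J$ coordinates reach about a fraction $\sqrt{\log N/\log J}$ of its expected maximum, and that this is optimal for independent coordinates. They note that particular covariances may allow much more. Addario-Berry and Maillard [1] found the threshold between polynomial and exponential query cost for Gaussian fields on a tree. For spherical spin glasses with a fixed covariance and $d\to\infty$, Huang and Sellke [12] proved sharp bounds for Lipschitz algorithms. Benning and Döring [4] describe a fixed number of gradient steps on isotropic fields in the same limit. Winer and Hanin [20] study random networks as energy functions of their input by the replica method.

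Our bound on algorithms has two ingredients. The first says that any $N$ linear measurements are informative about the field only on a set of small volume. In high dimension this rests on an inequality for coherent states, which we prove in one variable and tensorize with a lemma of King [14]; related inequalities were studied by De Palma [6]. The second is a martingale argument. It shows that only the size of this set matters, even though an adaptive algorithm can steer it anywhere on the sphere.

Section 2 gives the background, Section 3 states the results, and Section 4 proves the two theorems on infinite width. Appendix A contains the coherent-state inequality, and Appendix B the proof for finite width.

## 2 Background and notation

### 2.1 Spherical random fields

Throughout, $d\ge2$, $\nu$ is the uniform probability measure on $\mathbb S^d$, and $\omega_d$ is the surface area. We have $d^{-d/2}\le\omega_d\le(C/d)^{d/2}$. A cap of Euclidean radius $\delta\le1$ has $\nu$-measure between $(\delta/C)^d$ and $(C\delta)^d$.

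We use the Sudakov–Fernique inequality, Sudakov's minoration and Dudley's bound [2, 19]. We also use the classical estimate
$$\mathfrak m_J^2\ge 2\log J-C\log\log J,\qquad J\ge16,\tag{2.1}$$
for the expected maximum $\mathfrak m_J$ of $J$ independent standard Gaussian variables.

### 2.2 Random neural networks

Fix a non-affine activation $\sigma$ with $\mathbb E[\sigma(Z)^2]<\infty$, where $Z\sim\mathcal N(0,1)$, and a bias variance $\Lambda_b\in[0,1)$. Put $\Lambda_W=(1-\Lambda_b)/\mathbb E[\sigma(Z)^2]$. The network of depth $L$ and width $n$ is defined by
$$T^{(n)}_0(x)=W^{(0)}x,\qquad T^{(n)}_s(x)=W^{(s)}\sigma\big(T^{(n)}_{s-1}(x)\big)+b^{(s+1)},\quad 1\le s\le L .$$
Here $T^{(n)}_s\in\mathbb R^n$ for $s<L$, and $T^{(n)}_L$ is scalar. All parameters are independent centered Gaussian variables. The entries of $W^{(0)}$ have variance $1$, the other weights have variance $\Lambda_W/n$, and the biases have variance $\Lambda_b$.

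We put no bias in the first layer, so that the limit as $n\to\infty$ is exactly the field $T_L$ of the theorems in [7]. It is centered Gaussian with covariance $\kappa_L(\langle x,y\rangle)$, where $\kappa_L$ is the $L$-th iterate of
$$\kappa(u)=\Lambda_W\,\mathbb E\big[\sigma(Z_1)\sigma(uZ_1+\sqrt{1-u^2}Z_2)\big]+\Lambda_b ,$$
with $Z_1,Z_2$ independent standard Gaussians. By the Hermite expansion of $\sigma$, the function $\kappa$ is a non-affine power series with nonnegative coefficients, and $\kappa(1)=1$.

### 2.3 Query algorithms

Let $G$ be a centered Gaussian element of a separable Banach space. A *query* is a continuous linear functional of $G$, and it is answered exactly. An *algorithm* makes $N$ queries, each a measurable function of the previous answers and of an independent random seed.

We regard $T_L$ as an element of $C(\mathbb S^d)$, or of $C^k(\mathbb S^d)$ when its paths are $C^k$. Values, partial derivatives and harmonic coefficients are therefore queries. At the end the algorithm outputs a point $X\in\mathbb S^d$. Define
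$$V_N=\sup_{\text{algorithms}}\mathbb E[T_L(X)],\qquad V_\infty=\mathbb E\big[\max T_L\big],\qquad N_\theta=\min\{N:V_N\ge\theta V_\infty\}.$$
Evaluating on finer and finer grids shows that $V_N\uparrow V_\infty$.

Let $H$ be the Hilbert space generated by the linear functionals of $G$, with the covariance as inner product. Apply Gram–Schmidt in $H$ to the successive queries, obtaining $e_1,\dots,e_N$, with $e_t=0$ for a redundant query. Put $g_t=e_t(G)$. We use the following standard fact on adaptive linear information [18, Chapter 6]. The vector $e_t$ is determined by the past, and on $\{e_t\neq0\}$ the conditional law of $g_t$ given the past is $\mathcal N(0,1)$. Set
$$M(h)=\sum_{t=1}^N g_t\langle e_t,h\rangle,\qquad h\in H.\tag{2.2}$$
If $h$ is one of the queries, then $M(h)$ is its answer.

## 3 Main results

**Definition 3.1.** The activation is *admissible* if $\kappa'(1)<\infty$ and, for some $\beta\in(1,2]$ and $c_\kappa>0$,
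$$\kappa(1-t)=1-\kappa'(1)t+c_\kappa t^\beta+o(t^\beta),\qquad t\to0^+ .\tag{3.1}$$
In this case we put $s_L^2=1-\kappa_L(0)$ and $P_L=\kappa'(1)^L/s_L^2$.

The Covariance Regularity Index (CRI) of [7, 10] is the first non-integer exponent in the expansion of $\kappa$ at $\pm1$. Condition (3.1) holds with $\beta=2$ whenever $\kappa''(1)<\infty$, and in particular when $\mathrm{CRI}>2$. It holds with $\beta=\mathrm{CRI}$ when $1<\mathrm{CRI}<2$. ReLU has $\beta=3/2$ and $\kappa'(1)=1-\Lambda_b$.

**Definition 3.2.** For $r\ge1$ let
$$D_d(r)=\begin{cases}(ed/r)^r,& r\le d,\\ (e^2r/d)^{d/2},& r\ge d.\end{cases}$$
This function is continuous and increasing. Let $r_d(N)$ be the least $r\ge1$ with $D_d(r)\ge N$, and put $r_d(\infty)=\infty$.

Roughly, $D_d(r)$ counts the spherical harmonics with Laplace eigenvalue at most $rd$. From now on $\sigma$ is admissible, and $C,c$ denote positive constants that depend only on $\sigma$ and $\Lambda_b$ and may change from line to line.

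**Theorem 3.3.** *Let $d\ge2$, $L\ge1$ and $1\le N\le\infty$, and put $\rho=16+\min\{r_d(N),P_L\}$. Then*
$$\left|\frac{V_N^2}{d\,s_L^2}-\log\rho\right|\le C\log\log\rho .\tag{3.2}$$
*The lower bound is attained by an algorithm that only evaluates $T_L$ at points fixed in advance. Moreover, every algorithm with $N<\infty$ queries satisfies, for all $u\ge0$,*
$$\mathbb P\Big(T_L(X)-\int T_L\,d\nu>s_L\big(\sqrt{d\log\rho+Cd\log\log\rho}+Cu\big)\Big)\le Ce^{-u^2}.\tag{3.3}$$

Because the leading constant in (3.2) is exact, the formula can be inverted to give the exponent of the cost. Write $\mathcal C(T_L)$ for the total number of critical points of $T_L$.

**Theorem 3.4.** *Let $\theta\in(0,1)$.*

1. *If $\kappa'(1)<1$, then $N_\theta\le d^{C_\theta}$, with $C_\theta$ independent of $d$ and $L$.*
2. *We have $P_L\asymp L^{1/(\beta-1)}$ if $\kappa'(1)=1$, and $P_L\asymp\kappa'(1)^L$ if $\kappa'(1)>1$. In both cases there is $L_0$, independent of $d$, such that for all $L\ge L_0$ and all $d$,*
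$$D_d\big(P_L^{\theta^2}(\log P_L)^{-C}\big)\le N_\theta\le D_d\big(P_L^{\theta^2}(\log P_L)^{C}\big).$$
3. *If $\mathrm{CRI}>2$, then $(P_L/C)^{d/2}\le\mathbb E[\mathcal C(T_L)]\le(CP_L)^{d/2}$ for all $d$ and $L$. Consequently, if $\kappa'(1)\ge1$, $d$ is fixed and $L\to\infty$, then*
$$N_\theta=\mathbb E[\mathcal C(T_L)]^{\theta^2}\,(\log P_L)^{O(1)} .$$

For a network of finite width, call an algorithm *informed* if it is told all the hidden parameters and may query any linear functional of the output parameters $(W^{(L)},b^{(L+1)})$. Such an algorithm can simulate any algorithm that queries values or derivatives of $T^{(n)}_L$.

**Theorem 3.5.** *Assume in addition that $\sigma$ is Lipschitz. Let $N<\infty$, and let $\rho$ be as in Theorem 3.3.*

1. *If $n\ge C^LdN\log(2N)$, every informed algorithm with $N$ queries satisfies*
$$\mathbb E[T^{(n)}_L(X)]\le s_L\sqrt{d\log\rho+Cd\log\log\rho}.$$
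2. *If $n\ge C^LdN^2\log(2N)$, the algorithm of Theorem 3.3, run on values of $T_L^{(n)}$ and told none of the parameters, satisfies*
$$\mathbb E[T^{(n)}_L(X)]\ge s_L\sqrt{(d\log\rho-Cd\log\log\rho)_+}.$$
3. *If $n\ge C^Ld$, then $\mathbb E[\max T_L^{(n)}]$ satisfies the estimate (3.2) for $V_\infty$.*

**Remark 3.6.** An informed algorithm learns the whole network with $n+1$ queries, so the width in Theorem 3.5(1) is optimal up to the factor $C^Ld\log(2N)$. Our upper bounds on $N_\theta$ count queries only, since the algorithm maximizes its estimate of the field by exhaustive search. Activations with $\kappa'(1)=\infty$, such as the Heaviside function, are not covered. We do not count the critical points of ReLU networks: Theorem 3.4(2) shows that their cost is finite and of order $L^{\theta^2d}$ without biases, whatever that count is.

## 4 Proofs

After fixing notation, we establish the one property of $\kappa_L$ that we need. We then prove Theorem 3.3, using technical results proved in Section 4.4, and deduce Theorem 3.4 in Section 4.5.

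### 4.1 Notations

Write $P=P_L$ and
$$\xi(u)=\frac{\kappa_L(u)-\kappa_L(0)}{s_L^2}=\sum_{p\ge1}w_pu^p .$$
Then $w_p\ge0$, $\sum_p w_p=1$ and $\sum_p p\,w_p=P\ge1$.

Let $\zeta$ be an independent centered Gaussian variable of variance $s_L^2\int\xi(\langle x,y\rangle)\,d\nu(y)\in[0,s_L^2]$, and set
$$F(x)=s_L^{-1}\Big(T_L(x)-\int T_L\,d\nu+\zeta\Big).\tag{4.1}$$
The field $F$ has covariance $\xi(\langle x,y\rangle)$, and $\mathbb E[T_L(X)]=s_L\mathbb E[F(X)]$. We apply Section 2.3 to $G=(T_L,\zeta)$, and denote by $\Phi(x)\in H$ the functional $F(x)$. Since $1-u^p\le p(1-u)$ on $[-1,1]$,
$$\|\Phi(x)\|=1,\qquad\|\Phi(x)-\Phi(y)\|\le\sqrt P\,|x-y| .\tag{4.2}$$

A set is *$\varepsilon$-separated* if its distinct points are at distance at least $\varepsilon$. The orthogonal projection onto a subspace $U$ is $\Pi_U$.

For a Borel set $S$ with $\nu(S)>0$, let $\nu_S$ be $\nu$ conditioned on $S$. For a continuous positive semidefinite kernel $K$, let $\Sigma_N(K,S)$ be the sum of the $N$ largest eigenvalues of its integral operator on $L^2(\nu_S)$. If $K(x,y)=\langle\Psi(x),\Psi(y)\rangle$, Ky Fan's principle gives
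$$\Sigma_N(K,S)=\max_{0\le B\le I,\ \operatorname{tr}B\le N}\operatorname{tr}(BK)=\max_{\dim U\le N}\int\|\Pi_U\Psi\|^2\,d\nu_S .\tag{4.3}$$
In particular $\Sigma_N$ is subadditive in $K$, and
$$|\Sigma_N(K,S)-\Sigma_N(K',S)|\le\sqrt N\sup|K-K'| .\tag{4.4}$$

### 4.2 Low degrees carry little variance

The weights $w_p$ form the law of generation $L$ of a Galton–Watson process, conditioned on survival; this reading of deep kernels appears in [15]. The next lemma is a classical type of estimate for such processes.

**Lemma 4.1.** *In the three regimes we have, respectively, $P_L\asymp1$, $P_L\asymp L^{1/(\beta-1)}$ and $P_L\asymp\kappa'(1)^L$. Moreover, there are $C_0\ge1$ and $\alpha>0$, independent of $L$, such that*
$$\sum_{p\le tP_L}w_p\le C_0t^\alpha,\qquad 0<t\le1 .\tag{4.5}$$

*Proof.* Put $m=\kappa'(1)$, $q_j=\kappa_j(0)$ and $t_j=1-q_j$. In (4.5) we may assume $tP_L\ge1$. We will use the bound $\sum_{p\le y}w_p\le u^{-y}\xi(u)$ for $0<u<1$.

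*Case $m<1$.* By convexity $t_j\le m^j$. By (3.1), the positive ratios $t_{j+1}/(mt_j)$ equal $1-O(t_j^{\beta-1})$, so their product converges to a positive limit. Thus $P_L\le C$, and (4.5) holds with $\alpha=1$.

*Case $m=1$.* Now $t_j\downarrow0$, and (3.1) gives $t_{j+1}^{1-\beta}-t_j^{1-\beta}\to c_\kappa(\beta-1)$. Hence $P_j=1/t_j\asymp j^{1/(\beta-1)}$. The differences $t_j-t_{j+1}$ decrease because $\kappa'\le1$. So for $j\ge1$,
$$\xi(q_j)=\frac{t_L-t_{L+j}}{t_L}\le j\,\frac{t_L-t_{L+1}}{t_L}\le\frac{Cj}L\le C\Big(\frac{P_j}{P_L}\Big)^{\beta-1}.$$
Also $q_j^{-P_j}\le C$, since $q_j\ge q_1>0$. Take the least $j\ge1$ with $P_j\ge tP_L$. Then $P_j\le CtP_L$, and (4.5) follows with $\alpha=\beta-1$.

*Case $m>1$.* Here $q_j\uparrow q_*<1$, so $s_L\asymp1$ and $P_L\asymp m^L$. By strict convexity $\kappa'(q_*)<1$. Choose $u_0\in(q_*,1)$ with $\gamma=\kappa'(u_0)<1$. Then $\kappa$ maps $[0,u_0]$ into itself and is $\gamma$-Lipschitz there.

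Define $u_j\uparrow1$ by $\kappa(u_{j+1})=u_j$. Since $(1-u_j)/(1-u_{j+1})\to m$, the sequence $1-u_j$ decays geometrically. The product argument of the first case then gives $1-u_j\asymp m^{-j}$, so $u_j^{-m^j}\le C$. For $0\le j\le L$ we get
$$\sum_{p\le m^j}w_p\le C\xi(u_j)\le C\big(\kappa_{L-j}(u_0)-\kappa_{L-j}(q_j)\big)\le C\gamma^{L-j}.$$
This gives (4.5) with $\alpha=\log(1/\gamma)/\log m$. ∎

### 4.3 Proof of Theorem 3.3

The upper bound uses two propositions. The first bounds the volume on which $N$ measurements can explain a given share of the variance.

**Proposition 4.2.** *Let $\varepsilon\in(0,1/2]$, and let $S\subset\mathbb S^d$ have positive measure and lie in one closed orthant. If $\Sigma_N(\xi,S)\ge\varepsilon$, then*
$$\nu(S)\le\varepsilon^{-Cd}\big(r_d(N)/P\big)^{d/2}.$$

The second turns a bound valid for every fixed subspace into a bound for adaptive algorithms.

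**Proposition 4.3.** *Let $\mathcal A\subset H$ be a compact set of vectors with norms in $[3/4,1]$, and let $A\ge0$ and $B\ge1$. Suppose that, for every $\varepsilon\in(0,1/2]$ and every subspace $U$ of dimension at most $N$, each $\varepsilon$-separated subset of $\{h\in\mathcal A:\|\Pi_Uh\|\ge\varepsilon\}$ has at most $e^A\varepsilon^{-B}$ elements. Then for every algorithm with $N$ queries, every $\varepsilon\in(0,1/2]$ and every $u\ge0$,*
$$\mathbb P\Big(\sup_{\mathcal A}M>(1+C\varepsilon)\sqrt{2A+2B\log(1/\varepsilon)+2u}\Big)\le Ce^{-u},$$
*where $C$ is an absolute constant.*

**Upper bound.** Since $V_N\uparrow V_\infty$, we may assume $N<\infty$. Add $\Phi(X)$ as query number $N+1$. Then $F(X)\le\sup_{\mathcal A}M$ for $\mathcal A=\Phi(\mathbb S^d)$.

We check the hypothesis of Proposition 4.3. Let $\dim U\le N+1$, and let $\Phi(x_1),\dots,\Phi(x_J)$ be $\varepsilon$-separated with $\|\Pi_U\Phi(x_i)\|\ge\varepsilon$. By (4.2), the caps of radius $\varepsilon/(4\sqrt P)$ around the $x_i$ are disjoint and lie in
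$$S=\{x:\|\Pi_U\Phi(x)\|\ge\varepsilon/2\}.$$
Hence $J\le\nu(S)(C\sqrt P/\varepsilon)^d$.

Some orthant meets $S$ in a set $S'$ with $\nu(S')\ge2^{-d-1}\nu(S)$, and (4.3) gives $\Sigma_{N+1}(\xi,S')\ge\varepsilon^2/4$. By Lemma 4.4 below, $r_d(N+1)\le Cr_d(N)$. Proposition 4.2 and the trivial bound $\nu(S)\le1$ now yield
$$J\le\min\{r_d(N),P\}^{d/2}\,\varepsilon^{-Cd}.\tag{4.6}$$

So Proposition 4.3 applies with $A=\frac d2\log\rho$ and $B=Cd$. Taking $\varepsilon=1/\log\rho$, we obtain
$$\mathbb P\big(F(X)_+^2>d\log\rho+Cd\log\log\rho+Cu\big)\le Ce^{-u}.$$
Integrating in $u$ gives the upper bound in (3.2). Combining the same estimate with (4.1) and the Gaussian tail of $\zeta$ gives (3.3).

**Lower bound.** A constant output shows that $V_N\ge0$, so we may assume that $\rho$ exceeds a large constant. Put
$$\delta=\frac1{\log\rho},\qquad r=\delta^{21}\min\{r_d(N),P\}\ge1,\qquad \ell^2=\frac{\delta^2r}{dP}.$$
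Let $\mu$ be the uniform probability on the cube $Q=[0,\ell]^d$. On $Q$ we have $|y|^2\le1/2$. The map $\psi(y)=(y,\sqrt{1-|y|^2})$ therefore sends $Q$ into the positive orthant of $\mathbb S^d$, is $\sqrt2$-Lipschitz, and does not decrease distances. Set
$$f(y)=F(\psi(y))-F(\psi(0))=s_L^{-1}\big(T_L(\psi(y))-T_L(\psi(0))\big).$$
As an $H$-valued map, $f$ is $\sqrt{2P}$-Lipschitz and bounded by $2$.

*Step 1: learning $f$ on half of the cube.* Expand $f$ in the orthonormal cosine basis of $L^2(\mu)$, with coefficients $f_{\mathbf j}\in H$ for $\mathbf j\in\mathbb N_0^d$. Parseval's identity gives
$$\sum_{\mathbf j}\frac{\pi^2|\mathbf j|^2}{\ell^2}\|f_{\mathbf j}\|^2=\int\sum_{i=1}^d\|\partial_if\|^2\,d\mu\le2Pd,$$
so $\sum_{|\mathbf j|^2>r}\|f_{\mathbf j}\|^2\le\delta^2$. By Lemma 4.4, the number $k$ of indices with $|\mathbf j|^2\le r$ is at most $D_d(6r)$. The eigenvalues of the covariance of $f$ beyond the first $k$ thus sum to at most $\delta^2$.

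Lemma 4.5 below provides fixed points $y_i$ and a predictor $\hat f(y)=\sum_ia_i(y)f(y_i)$. By Markov's inequality,
$$\|f(y)-\hat f(y)\|^2+|a(y)|^2\le4\delta^2\tag{4.7}$$
on a set $Q'$ with $\mu(Q')\ge1/2$. By Lemma 4.4, the number of evaluations of $T_L$ is at most
$$21\delta^{-4}D_d(6r)\le D_d(C\delta^{-20}r)\le D_d(\delta^{-21}r)\le N .$$

*Step 2: finding many nearly independent values.* Choose $t$ with $C_0t^\alpha=\delta/2$, and put $h^2=2\log(2/\delta)/(tP)\le\delta^{-C}/P$. If $|y-y'|\ge h$, then $\langle\psi(y),\psi(y')\rangle\in[0,1-h^2/2]$. By (4.5),
$$\xi(\langle\psi(y),\psi(y')\rangle)\le C_0t^\alpha+e^{-tPh^2/2}=\delta,$$
and therefore $\|f(y)-f(y')\|^2\ge2(1-\delta)$.

A ball of radius $h$ has volume at most $(2\pi eh^2/d)^{d/2}$. A maximal $h$-separated subset of $Q'$ thus has at least $\frac12\big(d\ell^2/(2\pi eh^2)\big)^{d/2}$ points. We keep a subset $Y$ of exactly $J=\lceil(\delta^C\rho)^{d/2}\rceil$ of them.

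*Step 3: the output.* Let $\hat y$ maximize $\hat f$ on $Y$, and output $X=\psi(\hat y)$. Then
$$f(\hat y)\ge\max_Yf-2\max_Y|f-\hat f| .$$
By Sudakov–Fernique and (4.7),
$$s_L^{-1}\mathbb E[T_L(X)]=\mathbb E[f(\hat y)]\ge\sqrt{1-\delta}\;\mathfrak m_J-4\delta\sqrt{2\log(2J)}\ge(1-C\delta)\,\mathfrak m_J .$$
Since $\log(1/\delta)=\log\log\rho$, estimate (2.1) shows that the square of the right side is at least $d\log\rho-Cd\log\log\rho$. ∎

### 4.4 Technical lemmas

**Proof of Proposition 4.2.** Write $r=r_d(N)$, $\eta=\varepsilon/2$ and $k_p(x,y)=\langle x,y\rangle^p$. Choose $t$ with $C_0t^\alpha=\eta$. Each $k_p$ has trace $1$, so subadditivity and (4.5) give a degree $p>tP$ with $\Sigma_N(k_p,S)\ge\eta$. Since $t\ge\eta^C$, it suffices to prove
$$\nu(S)\le\eta^{-Cd}(r/p)^{d/2}.\tag{4.8}$$

*Case $r\ge d$.* By Schur's test, the norm of $k_p$ on $L^2(\nu)$ is at most
$$\int|x_1|^p\,d\nu=\frac{\Gamma(\frac{p+1}2)\Gamma(\frac{d+1}2)}{\sqrt\pi\,\Gamma(\frac{p+d+1}2)}\le\Big(\frac{Cd}p\Big)^{d/2}.$$
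Hence $\eta\le N(Cd/p)^{d/2}/\nu(S)$. As $N=(e^2r/d)^{d/2}$, this proves (4.8).

*Case $r<d$.* We first pass to the Gaussian kernel
$$\mathcal G(x,y)=e^{-p|x-y|^2/2}=\sum_{j\ge0}e^{-p}\frac{p^j}{j!}\,k_j(x,y).$$
We claim that
$$\Sigma_{N'}(\mathcal G,S)\ge\eta/2,\qquad N'=\lfloor3N^2/\eta\rfloor .\tag{4.9}$$
On $S\times S$ the inner product lies in $[0,1]$, where $|u^p-e^{p(u-1)}|\le1/p$. If $p\ge2\sqrt N/\eta$, the claim follows from (4.4).

Suppose instead that $p<2\sqrt N/\eta$, so that $(p+1)N\le N'$. For $j\le p$ we have $\Sigma_N(k_j,S)\ge\Sigma_N(k_p,S)$. This is the majorization of Schur products [3], which we verify directly. Write $k_{p-j}(x,y)=\sum_l\chi_l(x)\chi_l(y)$, so that $\sum_l\chi_l^2=1$. Viewing each $\chi_l$ as a multiplication operator, we have $k_p=\sum_l\chi_lk_j\chi_l$. The map $B\mapsto\sum_l\chi_lB\chi_l$ preserves the constraints in (4.3), which proves the inequality.

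Now test $\mathcal G$ against the projection onto the span of the top $N$ eigenfunctions of each of $k_0,\dots,k_p$. This gives
$$\Sigma_{N'}(\mathcal G,S)\ge\eta\sum_{j\le p}e^{-p}\frac{p^j}{j!}\ge\frac\eta2,$$
because a Poisson variable with integer mean $p$ has median $p$. This proves (4.9).

Let $\Psi$ be the map of Appendix A in dimension $d+1$. It satisfies $\langle\Psi(y),\Psi(y')\rangle=e^{-|y-y'|^2/2}$ and is therefore $1$-Lipschitz. By (4.3) and (4.9), there is a projection $\Pi$ of rank at most $N'$ with $\int\|\Pi\Psi(\sqrt p\,x)\|^2d\nu_S\ge\eta/2$. Consequently
$$\int\|\Pi\Psi(\lambda x)\|^2\,d\nu_S\ge\eta/8\qquad\text{for }\sqrt p\le\lambda\le\sqrt p+\sqrt{\eta/8}.$$

Put $q=ed/r\in(e,ed]$. Jensen's inequality, polar coordinates and Proposition A.1 give
$$\omega_d\,\nu(S)\,p^{d/2}\Big(\frac\eta8\Big)^{q+1/2}\le\int_{\mathbb R^{d+1}}\|\Pi\Psi(y)\|^{2q}\,dy\le\Big(\frac Cq\Big)^{(d+1)/2}(N')^{q/\log q}.$$
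Since $N\le D_d(r)=q^r$, the last factor is at most $(3/\eta)^qe^{2ed}$. Using $\omega_d\ge d^{-d/2}$ and $q\le ed$, we get $\nu(S)\le\eta^{-Cd}\big(d/(qp)\big)^{d/2}$. This implies (4.8). ∎

**Proof of Proposition 4.3.** Let $\Pi_t$ project onto the span of $e_1,\dots,e_t$. It is known before $g_t$ is revealed. For $0<a<b$ put
$$M_{a,b}(h)=\sum_tg_t\langle e_t,h\rangle\,\mathbb I_{\{a<\|\Pi_th\|\le b\}} .$$

*Step 1: one family and one range.* Let $\mathcal B$ be a finite family of vectors. Suppose that, for every $U$ of dimension at most $N$, at most $J$ of them satisfy $\|\Pi_Uh\|>a$. We claim that
$$\mathbb P\big(\max_{\mathcal B}M_{a,b}>by\big)\le Je^{-y^2/2},\qquad y\ge0.\tag{4.10}$$

Let $v(h)\le b^2$ be the sum of the squared coefficients of the $g_t$ in $M_{a,b}(h)$. Put $\lambda=y/b$ and
$$Z_h=\exp\big(\lambda M_{a,b}(h)-\lambda^2v(h)/2\big),\qquad E_h=\{\|\Pi_Nh\|>a\}.$$
The coefficients are predictable, so $\mathbb E[Z_h]=1$. Outside $E_h$ they all vanish and $Z_h=1$. Hence $\mathbb E[Z_h\mathbb I_{E_h}]=\mathbb P(E_h)$.

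If $M_{a,b}(h)>by$, then $E_h$ holds and $Z_h\ge e^{y^2/2}$. This event thus has probability at most $e^{-y^2/2}\mathbb P(E_h)$. Finally $\sum_h\mathbb I_{E_h}\le J$ on every run, which proves (4.10).

*Step 2: chaining.* Put $\varepsilon_j=2^{-j}\varepsilon$ and $J_j=e^A\varepsilon_j^{-B}$. Let $\mathcal A_j$ be a maximal $\varepsilon_j$-separated subset of $\mathcal A$. For $j\ge1$, assign to each $h\in\mathcal A_j$ a parent $\pi h\in\mathcal A_{j-1}$ within distance $\varepsilon_{j-1}$.

A parent $z$ has at most $J_j$ children. Indeed, the projection of each child onto $\mathbb Rz$ has norm at least $3/4-1/2\ge\varepsilon_j$, so the hypothesis applies with $U=\mathbb Rz$.

Let $\mathcal B_0=\mathcal A_0$ and $\mathcal B_j=\{h-\pi h:h\in\mathcal A_j\}$. The map $M$ is linear and continuous, and $\bigcup_j\mathcal A_j$ is dense in $\mathcal A$. Therefore
$$\sup_{\mathcal A}M\le\max_{\mathcal B_0}M_{\varepsilon,1}+\sum_{i\ge1}\sum_{j=0}^{i}\Big(\max_{\mathcal B_j}M_{\varepsilon_i,\varepsilon_{i-1}}\Big)_+ .$$
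Write $\Theta^2=2A+2B\log(1/\varepsilon)+2u$. By (4.10), the first term exceeds $\Theta$ with probability at most $e^{-u}$.

Consider the term $(i,j)$. If $\|\Pi_U(h-\pi h)\|>\varepsilon_i$, then $h$ or $\pi h$ has a projection of norm greater than $\varepsilon_{i+1}$. So (4.10) applies with $J=2J_{i+1}^2$, and this value also works for $j=0$. Take $y^2=2\log J+2i+2u\le Ci\,\Theta^2$. The term is then at most $C2^{-i}\sqrt i\,\varepsilon\Theta$, except with probability $e^{-i-u}$. Summing over $j\le i$ and over $i$ completes the proof. ∎

**Lemma 4.4.** *For $r,b\ge1$,*
$$bD_d(r)\le D_d(4b^5r),\qquad\#\{\mathbf j\in\mathbb N_0^d:|\mathbf j|^2\le r\}\le D_d(6r).$$

*Proof.* If $r\le d/2$, then $D_d(2r)/D_d(r)=(ed/4r)^r\ge e/2$. If $r\ge d/2$, then $D_d(4r)/D_d(2r)=2^{d/2}$. In both cases $D_d(4r)\ge e^{0.3}D_d(r)$, and iteration gives the first claim.

For the second claim, let first $r\le d/4$. The condition implies $\sum_i j_i\le r$, so the count is at most $z^{-r}(1-z)^{-d}$ for every $z\in(0,1)$. The choice $z=r/(d+r)$ bounds it by $(2ed/r)^r\le D_d(4r)$.

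If $r\ge d/4$, the cubes $\mathbf j+[0,1]^d$ lie in one orthant of the ball of radius $3\sqrt r$. That region has volume at most $(9\pi er/2d)^{d/2}\le D_d(6r)$. ∎

The last lemma is a version of the trace-decrement argument for pivoted Cholesky approximation [5].

**Lemma 4.5.** *Let $\mu$ be a probability measure on a compact metric space, and let $f$ be a continuous $H$-valued map on it with $\|f\|\le2$. Suppose that the eigenvalues of its covariance on $L^2(\mu)$ beyond the first $k$ sum to at most $\delta^2$. Then there are at most $20k\delta^{-4}$ points $y_i$ and continuous coefficients $a_i$ such that $\hat f=\sum_ia_if(y_i)$ satisfies*
$$\int\big(\|f-\hat f\|^2+|a|^2\big)\,d\mu\le2\delta^2 .$$
*Moreover, the increments of $f-\hat f$ are no larger in norm than those of $f$.*

*Proof.* Let $K_t$ be the conditional covariance of $f$ given $f(y_i)+Z_i$ for $i\le t$, where the $Z_i$ are auxiliary independent standard Gaussians. Let $a(y)$ be the vector of regression coefficients. Then $K_t(y,y)=\|f(y)-\hat f(y)\|^2+|a(y)|^2$. The same identity for increments gives the last claim, because conditioning reduces variance.

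Put $\tau_t=\int K_t(y,y)\,d\mu$, so that $\tau_0\le4$. Adding a point $z$ decreases $\tau_t$ by
$$\frac{\int K_t(y,z)^2\,d\mu(y)}{1+K_t(z,z)} .$$
For some $z$ this is at least $\|K_t\|_{\mathrm{HS}}^2/5$. Since $K_t\le K_0$ as operators, the eigenvalues of $K_t$ beyond the first $k$ sum to at most $\delta^2$. As long as $\tau_t>2\delta^2$, the first $k$ sum to more than $\delta^2$, so $\|K_t\|_{\mathrm{HS}}^2>\delta^4/k$. This can last for at most $20k\delta^{-4}$ steps. ∎

### 4.5 Proof of Theorem 3.4

**Part 1.** Here $P\le C$ by Lemma 4.1. On an orthant, $\|\Phi(x)-\Phi(y)\|\ge|x-y|$, because $\xi(u)\le u$ on $[0,1]$. An orthant contains $2^d$ points at mutual distance at least $c$. Sudakov's minoration therefore gives $\mathbb E[\max F]\ge c\sqrt d$.

Fix a small $\delta>0$ and let $f=F-F(x_0)$ on $(\mathbb S^d,\nu)$. For $p_0=\lceil P/\delta^2\rceil$ we have $\sum_{p>p_0}w_p\le\delta^2$. The polynomials of degree at most $p_0$ form a space of dimension $k\le(d+2)^{p_0}$, and Lemma 4.5 applies with this $k$. With at most $d^{C_\delta}$ evaluations we obtain $\hat f$ such that the closed set $S=\{\|f-\hat f\|^2\le\delta\}$ has $\nu(S)\ge1-2\delta$. By Dudley's bound and (4.2),
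$$\mathbb E\big[\max_S|f-\hat f|\big]\le C\sqrt{d\,\delta\log(1/\delta)} .$$

A uniformly random rotation of $S$ contains a given point with probability at least $1-2\delta$. By isotropy,
$$\mathbb E\big[\max_SF\big]\ge\mathbb E[\max F]-2\delta\,\mathbb E[\max F-\min F]=(1-4\delta)\,\mathbb E[\max F].$$
Maximizing $\hat f$ on $S$ thus achieves a fraction $1-C\sqrt{\delta\log(1/\delta)}$ of $V_\infty$. This exceeds $\theta$ when $\delta$ is small.

**Part 2.** The growth of $P_L$ is in Lemma 4.1. Put $r_\pm=P^{\theta^2}(\log P)^{\pm C'}$. For large $L$ we have $16\le r_-\le r_+\le P$. By Theorem 3.3, uniformly in $d$ and $N$,
$$\frac{V_N^2-\theta^2V_\infty^2}{d\,s_L^2}=\log\big(16+\min\{r_d(N),P\}\big)-\theta^2\log P+O(\log\log P).$$
If $C'$ is large, this is negative for $N\le D_d(r_-)$ and positive for $N\ge D_d(r_+)$. Lemma 4.4 absorbs the rounding to an integer.

**Part 3.** For $\mathrm{CRI}>2$, the Kac–Rice formula applies to $T_L$ [7, Section 4.2]. By [7, Lemma B.1], the gradient at a point has covariance $\kappa_L'(1)I$ and is independent of the Hessian. The Hessian has the law of
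$$\sqrt{\kappa_L''(1)}\,\big(W+\sqrt{1+\eta_L}\,Z I\big),\qquad\eta_L=\kappa_L'(1)/\kappa_L''(1).$$
Here $W$ is symmetric with independent centered Gaussian entries, of variance $1$ off the diagonal and $2$ on it, and $Z$ is an independent standard Gaussian. Thus
$$\mathbb E[\mathcal C(T_L)]=\omega_d(2\pi\eta_L)^{-d/2}\,\mathbb E|\mathcal D|,\qquad\mathcal D=\det\big(W+\sqrt{1+\eta_L}\,ZI\big).$$
The chain rule and Lemma 4.1 give
$$\frac1{\eta_L}=\frac{\kappa''(1)}{\kappa'(1)}\sum_{j=0}^{L-1}\kappa'(1)^j\asymp P_L .$$
In particular $\eta_L\le C$, and it remains to show that $\mathbb E|\mathcal D|=d^{d/2}e^{O(d)}$.

The upper bound follows from $|\det A|\le(\|A\|_{\mathrm{HS}}/\sqrt d)^d$ and Gaussian moment bounds.

For the lower bound, project $\mathcal D$ onto the $d$-th Wiener chaos. Distinct monomials give orthogonal Wick products of norm at least $1$. The monomials without $Z$ are those of $\det W$. The permutations producing a given monomial differ only by reversing cycles, so they have the same sign. The coefficients are therefore integers whose absolute values sum to $d!$, and $\mathbb E[\mathcal D^2]\ge d!$. For Gaussian polynomials of degree $d$, hypercontractivity gives $\|\mathcal D\|_{L^1}\ge C^{-d}\|\mathcal D\|_{L^2}$ [13, Chapter 5]. This proves the two-sided bound.

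The last assertion follows from Part 2, since $D_d(r)=(e^2r/d)^{d/2}$ for $r\ge d$. ∎

## Appendix A. An inequality for coherent states

For $t\in\mathbb R$ let $\varphi_t=e^{-t^2/2}(t^j/\sqrt{j!})_{j\ge0}\in\ell^2$, so that $\langle\varphi_s,\varphi_t\rangle=e^{-(s-t)^2/2}$. For $y\in\mathbb R^k$ put $\Psi(y)=\varphi_{y_1}\otimes\dots\otimes\varphi_{y_k}$. For an operator $A\ge0$ write $\|A\|_a=(\operatorname{tr}A^a)^{1/a}$.

**Proposition A.1.** *There is an absolute constant $C$ such that, for all $k\ge1$, all $q>e$ and all finite-rank $A\ge0$,*
$$\int_{\mathbb R^k}\langle\Psi(y),A\Psi(y)\rangle^q\,dy\le(C/q)^{k/2}\,\|A\|_{\log q}^q .$$

*Proof.* Put $a=\log q>1$.

*One variable.* Normalize $\operatorname{tr}A^a=1$, and let $v(t)=\langle\varphi_t,A\varphi_t\rangle\le1$. The operator $\int\varphi_t\varphi_t^*\,dt$ has the same norm as convolution with $e^{-t^2/2}$, namely $\sqrt{2\pi}$. By Jensen's inequality $v(t)^a\le\langle\varphi_t,A^a\varphi_t\rangle$, so
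$$\int v^a\,dt\le\sqrt{2\pi}.$$
As $v^q\le v^a$, this settles bounded $q$. Assume now that $q$ is large, and put $\eta=2a/q\le1/16$.

On $\{v\le1-\eta\}$ we have $v^q\le v^ae^{-\eta q/2}=v^a/q$. This set contributes at most $\sqrt{2\pi}/q$.

Suppose that $I=\{v>1-\eta\}$ is nonempty. The largest eigenvalue of $A$ then exceeds $1-\eta$, so the second satisfies
$$\lambda_2^a\le1-(1-\eta)^a\le a\eta=2a^2e^{-a}.$$
For large $q$ this gives $\lambda_2\le1/2$. If $w$ is a top unit eigenvector, it follows that $1-\langle\varphi_t,w\rangle^2\le2(1-v(t))$.

For unit vectors, $\sqrt{1-\langle z,z'\rangle^2}=\|zz^*-z'z'^*\|$ satisfies the triangle inequality. So if $1-v(s)$ and $1-v(t)$ are both at most $x\le\eta$, then $1-e^{-(s-t)^2}\le8x$, whence $|s-t|\le4\sqrt x$. The set $\{t\in I:1-v(t)\le x\}$ therefore has measure at most $4\sqrt x$ for every $x>0$, and
$$\int_Iv^q\,dt\le\int_Ie^{-q(1-v)}\,dt\le\int_0^\infty qe^{-qx}\,4\sqrt x\,dx\le\frac4{\sqrt q}.$$

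This proves the case $k=1$. Let $c_q=(C/q)^{1/(2q)}$, and let $a',q'$ be the exponents conjugate to $a,q$. By duality, for continuous compactly supported $g\ge0$,
$$\Big\|\int g(t)\,\varphi_t\varphi_t^*\,dt\Big\|_{a'}\le c_q\|g\|_{L^{q'}} .\tag{A.1}$$

*Tensorization.* We use King's inequality [14, Lemma 2]: for finitely many vectors $z_i$ and finite-rank $B_i\ge0$ with $\|B_i\|_{a'}\le1$,
$$\Big\|\sum_iz_iz_i^*\otimes B_i\Big\|_{a'}\le\Big\|\sum_iz_iz_i^*\Big\|_{a'} .\tag{A.2}$$
To recall the proof, let $\mathsf G$ be the Gram matrix of the $z_i$. The operator on the left has the same nonzero eigenvalues as $(\mathsf G^{1/2}\otimes I)(\bigoplus_iB_i)(\mathsf G^{1/2}\otimes I)$. By the Lieb–Thirring inequality [16], the trace of its power $a'$ is at most $\sum_i(\mathsf G^{a'})_{ii}\operatorname{tr}B_i^{a'}\le\operatorname{tr}\mathsf G^{a'}$.

Let $A_t=(\varphi_t\otimes I)^*A(\varphi_t\otimes I)$, an operator on the last $k-1$ factors. Choose $B_t\ge0$ with $\|B_t\|_{a'}\le1$ and $\operatorname{tr}(A_tB_t)=\|A_t\|_a$. For points $t_i$ and weights $\gamma_i\ge0$, Hölder's inequality and (A.2) give
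$$\sum_i\gamma_i\|A_{t_i}\|_a=\operatorname{tr}\Big(A\sum_i\gamma_i\varphi_{t_i}\varphi_{t_i}^*\otimes B_{t_i}\Big)\le\|A\|_a\Big\|\sum_i\gamma_i\varphi_{t_i}\varphi_{t_i}^*\Big\|_{a'} .$$
Pass to the limit along Riemann sums and use (A.1). We get $\int g(t)\|A_t\|_a\,dt\le c_q\|A\|_a\|g\|_{L^{q'}}$, and hence
$$\int\|A_t\|_a^q\,dt\le(C/q)^{1/2}\|A\|_a^q .$$
Since $\langle\Psi(t,y'),A\Psi(t,y')\rangle=\langle\Psi(y'),A_t\Psi(y')\rangle$, induction on $k$ completes the proof. ∎

## Appendix B. Proof of Theorem 3.5

Given the hidden parameters, $T_L^{(n)}$ is a centered Gaussian field with covariance
$$K^{(n)}(x,y)=\langle\phi(x),\phi(y)\rangle+\Lambda_b,\qquad\phi(x)=\sqrt{\Lambda_W/n}\;\sigma\big(T^{(n)}_{L-1}(x)\big).$$
Let $\mathsf L$ be the Lipschitz constant of $\phi$. We begin with a standard concentration estimate.

**Lemma B.1.** *There is $C_1$ with the following property. For every $R\ge2$ there is $C_R$ such that, if $z\ge1$ and $n\ge C_R^Ldz^2\log(2z)$, then $\mathbb E[\mathsf L^2]\le C_1^{2L}$, and with probability at least $1-R^{-L}$,*
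$$\mathsf L\le C_1^L,\qquad\sup_{x,y}\big|K^{(n)}(x,y)-\kappa_L(\langle x,y\rangle)\big|\le R^{-L}/z .$$

*Proof.* We have $\mathsf L\le C^Ln^{-1/2}\|W^{(0)}\|\prod_{s=1}^{L-1}\|W^{(s)}\|$. For $n\ge d+1$, the factors $n^{-1/2}\|W^{(0)}\|$ and $\|W^{(s)}\|$ are independent, have bounded second moments, and exceed $C$ with probability at most $e^{-n}$ [19, Section 4.4]. This gives both bounds on $\mathsf L$.

For a centered Gaussian pair $(Y,Y')$ with variances in $[1/2,2]$, the quantity $\mathbb E[\sigma(Y)\sigma(Y')]$ is a Lipschitz function of the covariance matrix. Indeed, it is Lipschitz in the standard deviations because $\sigma$ is, and its derivative in the correlation is bounded by Gaussian integration by parts.

Fix $x,y$. Given the previous layers, each of the three entries of the next empirical covariance is an average of $n$ independent subexponential variables. Bernstein's inequality, applied layer by layer, gives for $t\le C^{-L}$
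$$\mathbb P\big(|K^{(n)}(x,y)-\kappa_L(\langle x,y\rangle)|>C^Lt\big)\le6Le^{-cnt^2}.$$
Take a union bound over a $t$-net with at most $(3/t)^{d+1}$ points, and extend to the sphere using $\mathsf L\le C_1^L$. The supremum is at most $C^Lt$ outside an event of probability
$$Le^{-n}+6L(3/t)^{2d+2}e^{-cnt^2}.$$
Choose $t=(CR)^{-L}/z$, and then $C_R$ large. ∎

Define $F'$ by (4.1) with $T_L^{(n)}$ in place of $T_L$. Let $\Phi'$ be the corresponding map into the conditional Gaussian Hilbert space. Lemma 4.1 gives $s_L\ge C^{-L}$ and $P_L\le C^L$, so
$$\varepsilon_0:=\big(16+P_L+C_1^L/s_L\big)^{-1}\ge C^{-L}.$$
If the constant $R$ is large enough, then on the event of Lemma B.1 the map $\Phi'$ is $\varepsilon_0^{-1}$-Lipschitz and
$$\Delta:=\sup_{x,y}\big|\langle\Phi'(x),\Phi'(y)\rangle-\xi(\langle x,y\rangle)\big|\le\frac{\varepsilon_0^2}{100z}.\tag{B.1}$$

By Sudakov–Fernique, the conditional expectation of $\max T^{(n)}_L-\min T^{(n)}_L$ is at most $C\mathsf L\sqrt d$. By Cauchy–Schwarz, for large $R$ the exceptional event changes each expectation in the theorem by at most $\varepsilon_0s_L\sqrt d$. Since $\varepsilon_0\le1/(16+P_L)$, the error terms absorb this. We may therefore fix hidden parameters in the event of Lemma B.1.

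**Part 1.** Take $z=\sqrt N$. We check (4.6) for $\Phi'$. If $\varepsilon\ge\varepsilon_0$, then (4.2) and (B.1) give
$$\|\Phi'(x)-\Phi'(y)\|\le\sqrt P\,|x-y|+\varepsilon/5 .$$
The caps of radius $\varepsilon/(4\sqrt P)$ used in Section 4.3 are thus still disjoint and contained in $S=\{\|\Pi_U\Phi'\|\ge\varepsilon/2\}$. By (4.4), the part $S'$ of $S$ in the chosen orthant satisfies
$$\Sigma_{N+1}(\xi,S')\ge\varepsilon^2/4-\Delta\sqrt{N+1}\ge\varepsilon^2/8 .$$
Proposition 4.2 gives (4.6) as before. If $\varepsilon<\varepsilon_0$, the Lipschitz bound alone gives $J\le(C/(\varepsilon_0\varepsilon))^d\le\varepsilon^{-Cd}$.

Now apply Proposition 4.3 to $\Phi'(\mathbb S^d)/\sqrt{1+\Delta}$ and conclude as in Section 4.3. The factor $1+\Delta\le1+1/\rho$ is absorbed by the error term.

**Part 2.** Take $z=N$. Use the points, coefficients and set $Y$ of Section 4.3, with $f'$ defined from $F'$. By (4.7), $\sum_i|a_i(y)|\le2\delta\sqrt N$ on $Y$. Since $\varepsilon_0\le\delta$, estimate (B.1) gives, for distinct $y,y'\in Y$,
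$$\Big\|f'(y)-\sum_ia_i(y)f'(y_i)\Big\|^2\le4\delta^2+4\Delta\big(1+2\delta\sqrt N\big)^2\le5\delta^2,\qquad\|f'(y)-f'(y')\|^2\ge2(1-2\delta).$$
Step 3 of the lower bound uses only estimates of these two forms, so it applies with different constants.

**Part 3.** Take $z=1$. The argument of Part 1, using only $\nu(S)\le1$, gives $J\le P^{d/2}\varepsilon^{-Cd}$ for subspaces of any dimension. The upper bound follows from Proposition 4.3, applied to the algorithm that reads all output parameters and returns a maximizer. For the lower bound, take the set $Y$ of Section 4.3 for $N=\infty$. By (B.1), $\|f'(y)-f'(y')\|^2\ge2(1-2\delta)$ for distinct $y,y'\in Y$, and Sudakov–Fernique together with (2.1) gives the claim. ∎
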